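# The Most Pathological Concentric Convex Geometries Need Θ(N^{5/3}) 1-NN Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

Concentric circles, with one class per circle, have been proposed as a pathological geometry for prototype methods. A 1-Nearest Neighbour classifier can separate $N$ of them using about $\pi N^{3/2}$ prototypes. We ask whether the circle is the worst convex shape, and show that it is not. Among planar convex shapes of bounded aspect ratio, the worst case requires $\Theta(N^{5/3})$ prototypes and is attained by off-centre regular polygons with about $N^{1/3}$ sides. The growth exponents of fixed shapes fill the interval $[1,5/3]$. The extra cost comes from corners that do not point at the centre: concentric squares need at most $4N+1$ prototypes, while concentric rectangles of any other proportions need $\Theta(N^{3/2})$. All results hold both for prototypes selected from the data and for prototypes placed freely in the plane.

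## 1 Background

The 1-Nearest Neighbour (1NN) classifier gives each query the label of the closest stored point. Its cost grows with the number of stored points, so the training data is often replaced by a small set of prototypes (Hart, 1968). Sucholutsky and Schonlau (2020a) observed that common prototype methods perform poorly on $N$ concentric circles that each form a class. Sucholutsky and Schonlau (2020b) then showed that about $\pi N^{3/2}$ prototypes suffice for this dataset, by optimizing over evenly spaced layouts with the same number of prototypes on each circle. Their analysis uses the symmetry of the circle, and does not say how much of the difficulty is due to that shape.

There is a good reason to expect the circle to be the worst convex shape. Between the $t^{th}$ and $(t+1)^{th}$ copies of any convex curve lies a polygon with $O(\sqrt t)$ sides (Dudley, 1974). Triangulating between these polygons separates all classes with $O(N^{3/2})$ convex cells, and $O(N)$ cells suffice for a fixed polygon. However, the cells of a 1NN classifier must form a Voronoi diagram. Finding the smallest Voronoi diagram that covers a given polygonal subdivision is NP-hard (Heath and Kasif, 1993). Answering a question of Salzberg et al. (1995), Bishop (2016) showed that $O(n^{5/2})$ sites suffice for a subdivision with $n$ vertices. For concentric curves, this is weaker than the $O(N^2)$ bound obtained by sampling each curve densely.

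We determine the worst case up to a constant factor, and find that it is $\Theta(N^{5/3})$. We also find the order of growth for every fixed convex polygon, and the full range of possible exponents. The lower bounds rest on a cumulative effect. A corner that does not point at the centre forces the prototypes near it to be dense, and their spacing can then grow only like the square root of the distance from the corner. Our upper bound borrows two ideas. Adaptive dyadic squares cut into slices orthogonal to a gradient were used for convex partitions by Davydov, Kozynenko and Skorokhodov (2019). Slowly bending paths so that they can be terminated is a device of Bishop (2016).

## 2 Theory

### 2.1 Preliminaries

Let $B(x,r)$ be the closed disc with centre $x$ and radius $r$. A *shape* is a compact convex set $K\subset\mathbb R^2$ with the origin in its interior. Scaling does not affect the problem, so we assume that
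$$B(0,1)\subseteq K\subseteq B(0,R).$$
Implied constants depend only on $R$, except in statements about a fixed shape, where they may depend on that shape.

Let $f(x)=\min\{t\ge0: x\in tK\}$. The classes are
$$C_t=\{x:f(x)=t\},\qquad t=0,1,\dots,N.$$
A finite set of labelled prototypes *separates* the classes if every nearest prototype of every point of $C_t$ has label $t$. We write $G(K,N)$ for the minimum size of such a set when prototypes can be generated anywhere in the plane. We write $S(K,N)$ for the minimum when each prototype must be selected from its own class. Clearly $N+1\le G\le S$. We prove all upper bounds for $S$ and all lower bounds for $G$.

We use some standard facts about convex sets (Schneider, 2014). The polar body $K^\circ$ satisfies $B(0,1/R)\subseteq K^\circ\subseteq B(0,1)$, and $f(x)=\max_{a\in K^\circ}\langle a,x\rangle$. Thus $f$ is 1-Lipschitz, and different classes are at distance at least 1. The gradient $\nabla f(x)$ exists almost everywhere and is the point of $\partial K^\circ$ with outer normal $x$. In particular $1/R\le|\nabla f|\le1$.

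The *cell* of a prototype is the closed convex set of points to which it is nearest. Let $D(x)$ be the distance from $x$ to the prototype set. The function $D$ is 1-Lipschitz. Along a line $x(s)=x_0+sg$, for all but finitely many $s$,
$$\frac{d}{ds}D(x(s))=-\langle w,g\rangle,\tag{1}$$
where $w$ is the unit vector from $x(s)$ towards a nearest prototype.

**Lemma 1 (Thin Cells).** *If the prototypes separate the classes, then $f$ varies by at most 2 on any cell that contains a point with $f\le N-1$.*

*Proof.* The values of $f$ on the cell form an interval containing at most one of $0,1,\dots,N$. It cannot contain both $N-1$ and $N$, so it lies in $[0,N)$. Its length is therefore at most 2. ∎

### 2.2 Upper bounds

We call a square of side $\ell$ *flat* if any two gradients of $f$ in its interior differ by at most $\ell^{-1/2}$. In a flat square we place prototypes along tracks that run across the classes. The tracks are dense near the boundary, which allows different squares to be treated independently, and they merge gradually towards the middle.

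**Lemma 2 (Flat Squares).** *Suppose $NK$ is covered by finitely many squares $Q$ with disjoint interiors and sides $\ell_Q\ge1$, each of which is flat or has side 1. Then $S(K,N)=O\big(\sum_Q\ell_Q^{3/2}\big)$.*

*Proof.* Let $A=(100R)^2$. Consider one square $Q$ of side $\ell$, and let $\rho(x)$ be the distance from $x\in Q$ to $\partial Q$.

*Border prototypes.* For each $t$, select a maximal $\frac12$-separated subset of $\{x\in C_t\cap Q:\rho(x)\le A/2\}$. All of these points are at least $\frac12$ apart, so there are $O(\ell)$ of them. Each data point with $\rho\le A/2$ has a prototype of its own class within distance $\frac12$, and is therefore classified correctly. If $\ell\le A$, this deals with all of $Q$.

*Tracks.* Now let $\ell>A$, so that $Q$ is flat. Fix a gradient $a$ from the interior of $Q$. For $x,y\in Q$,
$$|f(y)-f(x)-\langle a,y-x\rangle|\le\ell^{-1/2}|y-x|\le0.01\,|a|\,|y-x|.\tag{2}$$
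We regard $u=a/|a|$ as the forward horizontal direction, and a perpendicular unit vector $u^\perp$ as vertical. By (2), along a segment in $Q$ of absolute slope at most 1, $f$ increases by at least $0.98|a|$ per unit of forward progress.

Let
$$h_j=2^j/8,\qquad L_j=4^jA,\qquad j=0,\dots,J,$$
where $J$ is the smallest index with $L_J\ge\ell$. A *$j$-line* is a horizontal line whose height is an integer multiple of $h_j$. Let $\Gamma_j$ be the part of the $j$-lines lying in $\{x\in Q:\rho(x)\le L_j\}$.

The set $\{\rho>L_j\}$ is an open square or is empty. Each $j$-line therefore contributes a chord of $Q$ with at most one open interval removed, and nothing is removed when $j=J$. At each endpoint $q$ of a removed interval, attach a *connector*, which is the segment from $q$ to
$$q\pm\tfrac12L_ju+\varepsilon h_ju^\perp .$$
The sign is chosen so that $\pm u$ points into the removed interval. The value $\varepsilon\in\{0,1\}$ is chosen so that the connector ends on a $(j+1)$-line.

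A connector has length at most $\frac34L_j$ and starts where $\rho=L_j$. It thus stays in $Q$, with $0<\rho\le2L_j<L_{j+1}$, and ends at an interior point of a segment of $\Gamma_{j+1}$. Its absolute slope is at most $2^{-j}/(4A)$.

Let $\Gamma$ be the union of all the $\Gamma_j$ and all connectors. It is a finite union of segments with two properties.

* **(a)** From any point of $\Gamma$, one can travel along $\Gamma$ both forward and backward until $\partial Q$ is reached.
* **(b)** Every segment through an interior point $y$ of $Q$ has absolute slope at most $\min\{1,(A\rho(y))^{-1/2}\}$.

We add all points of $\Gamma\cap C_t$ as prototypes with label $t$, for $0\le t\le N$.

*Counting.* Since $f$ is strictly monotone on each segment, a segment of length $s$ carries at most $s+1$ prototypes. There are $O(\ell/h_j)$ $j$-lines meeting $Q$. Each contributes at most two segments of $\Gamma_j$ and at most two connectors, and each connector has length at most $L_j$.

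Rectangles of height $h_j$ centred on the segments of $\Gamma_j$ have disjoint interiors. They lie within $2L_j$ of $\partial Q$, in a region of area $O(\ell L_j)$, since $L_j<4\ell$. Hence $\Gamma_j$ has length $O(\ell L_j/h_j)$. Index $j$ therefore contributes $O(\ell L_j/h_j)=O(\ell2^j)$ prototypes. As $2^J=O(\sqrt\ell)$, the total for $Q$ is $O(\ell^{3/2})$.

*Separation.* Let $x\in C_t\cap Q$ with $\rho_0:=\rho(x)>A/2$. Let $j$ be the smallest index with $L_j\ge2\rho_0$. Then $1\le j\le J$ and $L_j<8\rho_0$, so
$$h:=h_j<\tfrac12\sqrt{\rho_0/A}<\rho_0/A.$$
The disc $B(x,\rho_0/2)$ lies in the interior of $Q$, and $\rho_0/2\le\rho\le L_j$ on it.

A vertical move of at most $h/2$ takes $x$ to a $j$-line. By (2), a horizontal move of at most $h/2$ then returns to $C_t$. Thus $x$ has a prototype of its own class within distance $h$. If $\rho_0\le4A$, then $h<1$ and $x$ is classified correctly.

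Now let $\rho_0>4A$, and suppose that a nearest prototype $p$ has label $s\ne t$. We have $|x-p|\le h$. The disc $B(x,\rho_0/2)$ contains no border prototypes, so $p\in\Gamma$. We assume $s<t$, as the other case follows by exchanging forward and backward.

Using (a), follow $\Gamma$ forward from $p$ until it reaches a prototype $p'\in C_{s+1}$. The forward progress is at most $1/(0.98|a|)$, so the path has length at most $3R$ and stays in $B(x,\rho_0/2)$. By (b),
$$p'-p=\kappa(u+\sigma u^\perp),\qquad 0<\kappa\le\frac1{0.98|a|},\qquad|\sigma|\le(A\rho_0/2)^{-1/2}.$$
In particular $\sigma^2\le0.01$ and $|\sigma|h\le1/A\le0.01/|a|$. Also, (2) gives $\langle a,x-p\rangle\ge1-h\ell^{-1/2}\ge0.99$. Therefore
$$\frac{|x-p|^2-|x-p'|^2}{\kappa}=2\langle x-p,u\rangle+2\sigma\langle x-p,u^\perp\rangle-\kappa(1+\sigma^2)\ge\frac{1.98-0.02-1.04}{|a|}>0.$$
This contradicts the choice of $p$. ∎

**Theorem 3 (Upper Bound - Every Shape).** *Every shape satisfies $S(K,N)=O(N^{5/3})$. A polygon with $m$ sides also satisfies $S(K,N)=O(m^{1/2}N^{3/2})$.*

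*Proof.* Cover $NK$ by four squares that share a corner at the origin and whose side is a power of two in $[RN,2RN)$. Repeatedly split into quarters any square that is not flat and has side greater than 1. Let $n(\ell)$ be the number of non-flat squares in the grid of side $\ell$. Every final square is either an initial square or a quarter of a non-flat square. By Lemma 2,
$$S(K,N)=O\Big(N^{3/2}+\sum_{\ell}\ell^{3/2}n(\ell)\Big),\tag{3}$$
where $\ell$ runs over the powers of two in $[2,2RN)$.

For a set $I$ of directions, let $\mu(I)$ be the length of the part of $\partial K^\circ$ that has an outer normal in $I$. This is the surface area measure of $K^\circ$, and its total mass is at most $2\pi$. For a grid square $Q$, let $I_Q$ be the open arc of directions of the rays from the origin that meet its interior. Any two gradients in the interior of $Q$ are joined by an arc of $\partial K^\circ$ of length at most $\mu(I_Q)$. Hence $\mu(I_Q)>\ell^{-1/2}$ whenever $Q$ is not flat.

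Each ray meets $O(N/\ell)$ grid squares, so $\sum_Q\mu(I_Q)=O(N/\ell)$. There are $O(N^2/\ell^2)$ grid squares in total. It follows that
$$n(\ell)=O\Big(\frac N\ell\min\Big\{\ell^{1/2},\frac N\ell\Big\}\Big).\tag{4}$$
The terms of the sum in (3) are thus $O(\min\{N\ell,N^2\ell^{-1/2}\})$. These bounds decay geometrically on both sides of $\ell=N^{2/3}$, and sum to $O(N^{5/3})$.

For a polygon, the interior of a non-flat square meets one of the $m$ rays through the vertices. Hence we also have $n(\ell)=O(mN/\ell)$. The terms are now $O(\min\{mN\ell^{1/2},N^2\ell^{-1/2}\})$. These bounds peak at $\ell=N/m$ and sum to $O(m^{1/2}N^{3/2})$. ∎

### 2.3 Lower bounds

A *corner* of $K$ is a common endpoint $v$ of two non-collinear straight sides of $\partial K$. Let $\tau_1,\tau_2$ be the unit vectors pointing from $v$ along these sides, and let $\theta\in(0,\pi)$ be the exterior angle. With $e=v/|v|$, we define the *skew* of the corner as
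$$\eta=|\langle\tau_1-\tau_2,e\rangle|\le2.$$
The skew is zero exactly when the bisector of the corner passes through the origin. Let $\Sigma_1,\Sigma_2$ be the cones with apex at the origin spanned by the two sides.

**Theorem 4 (Lower Bound - One Skew Corner).** *Consider a corner with skew $\eta>0$ whose sides both have length at least $\lambda$, where $0<\lambda\le1$. Suppose that*
$$\lambda N\ge b^2,\qquad\text{where } b=\frac{270R^4}{\eta^2\sin\theta}.$$
*Then for every separating set, the interior of $\Sigma_1$ or the interior of $\Sigma_2$ contains at least*
$$\frac{\eta^2\lambda^{1/2}N^{3/2}}{2560R^{5/2}}$$
*prototypes.*

*Proof.* On $\Sigma_i$ we have $f=\langle a_i,\cdot\rangle$, where $a_i\perp\tau_i$ and $1/R\le|a_i|\le1$. By convexity, $f\ge\langle a_i,\cdot\rangle$ everywhere. Let $n_i=a_i/|a_i|$.

The line containing a side is at distance at least 1 from the origin, and the endpoints of the side have norm at most $R$. This gives the following fact.

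* **(c)** Side $i$ meets each boundary ray of $\Sigma_i$ at an angle whose sine is at least $1/R$.

Set $r=18R^3/(\eta\sin\theta)$. Then $b=15Rr/\eta$, and $67\le b\le N/67$.

*Step 1: prototypes are dense along the ray through the corner.* We show that
$$D(tv)\le b\qquad\text{for all real } t\in[N/4,N/2].\tag{5}$$

For $N/4\le t\le N-1$, let $y_i(t)=tv+r\tau_i$. Since $\lambda t\ge2r$, this point lies on side $i$ of $tK$, at distance at least $r$ from both endpoints. By (c), $B(y_i(t),r/R)\subseteq\Sigma_i$.

Suppose that $D(y_i(t))\ge2r$, and let $w_i$ be the unit vector from $y_i(t)$ towards a nearest prototype. The segment from $y_i(t)$ to $y_i(t)+2rw_i$ lies in one cell. Lemma 1, applied to its initial part of length $r/R$, gives $|\langle n_i,w_i\rangle|\le2R^2/r$. Hence $w_i$ is within $3R^2/r$ of either $\tau_i$ or $-\tau_i$.

The second alternative is impossible. It would place $z=y_i(t)+2rw_i$ within $6R^2$ of $tv-r\tau_i$. If $j$ is the other index, then $\langle a_j,\tau_i\rangle=-|a_j|\sin\theta$, so
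$$f(z)\ge\langle a_j,z\rangle\ge t+\frac{r\sin\theta}{R}-6R^2\ge t+3R^2,$$
contrary to Lemma 1. Thus $|w_i-\tau_i|\le3R^2/r$.

Now consider $F(t)=D(y_1(t))-D(y_2(t))$, which always satisfies $|F|\le2r$. Suppose that both distances are at least $2r$ throughout some interval. By (1), at all but finitely many points of that interval,
$$F'(t)=-|v|\langle w_1-w_2,e\rangle.$$
The inner product is within $6R^2/r\le\eta/2$ of $\langle\tau_1-\tau_2,e\rangle$. So $F'$ has constant sign and magnitude at least $\eta/2$, and the interval has length at most $8r/\eta$.

Given $t\in[N/4,N/2]$, there are therefore $t'\in[t,t+9r/\eta]$ and $i$ with $D(y_i(t'))<2r$. Hence $D(tv)\le9Rr/\eta+3r\le b$, which proves (5).

*Step 2: the spacing recovers slowly.* Fix $i$ with $|\langle\tau_i,e\rangle|\ge\eta/2$. The component of $n_i$ perpendicular to $e$ then has magnitude at least $\eta/2$. Choose $u=\pm n_i$ so that it points into $\Sigma_i$ from the ray through $v$. For $t\in[N/4,N/2]$, let
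$$x(s)=tv+su,\qquad0\le s\le H:=\frac{\lambda N}{8R}.$$
This point is at distance at least $\eta s/2$ from the line through $0$ and $v$. By (c), its distance from the other boundary line of $\Sigma_i$ is at least $\lambda t/R-s\ge H\ge\eta s/2$. Thus
$$B(x(s),\eta s/2)\subseteq\Sigma_i.\tag{6}$$
Also $f(x(s))\le5N/8$, so Lemma 1 applies. We claim that
$$D(x(s))\le b+\frac{8R}{\eta}\sqrt s.\tag{7}$$

For $s\le1$, this follows from (5) because $D$ is 1-Lipschitz. At any $s\ge1$ where (7) fails, we have $D(x(s))>\sqrt s$. By (6), a step of length $\eta\sqrt s/2$ in the direction $w$ of a nearest prototype then stays both in its cell and in $\Sigma_i$. Lemma 1 gives $|\langle u,w\rangle|\le4R/(\eta\sqrt s)$, which is the derivative of the right side of (7). By (1), the left side minus the right side is non-increasing wherever it is positive. It can therefore never become positive, and (7) holds.

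*Step 3: counting cells.* Consider the parallelogram
$$T=\{tv+su:\ N/4\le t\le N/2,\ H/2\le s\le H\}.$$
Its area is at least $\frac N4\cdot\frac H2\cdot\frac\eta2=\eta\lambda N^2/(128R)$. By (7) and $b\le\sqrt{\lambda N}$, on $T$ we have
$$D\le\Delta:=5\sqrt{R\lambda N}/\eta.$$
Since $\sqrt{\lambda N}\ge b>160R^{3/2}/\eta^2$, we also have $\Delta<\eta H/4$. By (6), every prototype whose cell meets $T$ lies in the interior of $\Sigma_i$.

The part of such a cell inside $T$ lies within $\Delta$ of its prototype. By Lemma 1, it also lies in a strip of width $2/|a_i|\le2R$. Its area is thus at most $4R\Delta$. Dividing the area of $T$ by $4R\Delta$ gives the result. ∎

The cost of a corner is proportional to the square root of its side length, so many short sides cost more than a few long ones. To obtain many skew corners, we place vertices on the off-centre circle
$$v(\phi)=(1+4\cos\phi,\ 4\sin\phi).$$
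Any regular polygon inscribed in this circle contains $B(0,1)$ and is contained in $B(0,5)$.

**Corollary 5 (Lower Bound - Off-Centre Regular Polygons).** *Let $K_m$ be a regular $m$-gon inscribed in this circle. There are absolute constants $c_0,c_1>0$ such that $G(K_m,N)\ge c_1m^{1/2}N^{3/2}$ whenever $3\le m\le c_0N^{1/3}$.*

*Proof.* At the vertex $v(\phi)$, we have $\tau_1-\tau_2=\pm2\cos(\pi/m)(-\sin\phi,\cos\phi)$. Hence
$$\eta=\frac{2\cos(\pi/m)\,|\sin\phi|}{|v(\phi)|}\ge\frac{|\sin\phi|}{5}.$$
The average of $\sin^2\phi$ over the vertices is $\frac12$. At least $m/3$ vertices therefore have $|\sin\phi|\ge\frac12$, and so $\eta\ge\frac1{10}$.

The side length $8\sin(\pi/m)$ and the value $\sin\theta=\sin(2\pi/m)$ are both at least $1/m$. We can thus take $\lambda=1/m$, and $b=O(m)$ at each of these vertices. If $c_0$ is small enough, Theorem 4 gives $\Omega(m^{-1/2}N^{3/2})$ prototypes in an open cone adjacent to each of them. The open cones are disjoint, and each is counted at most twice. ∎

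### 2.4 Exact orders of growth

The upper and lower bounds match.

**Corollary 6 (Exact Order - Worst Shape).** *Fix $R>1$. The maxima of $G(K,N)$ and $S(K,N)$ over all shapes with $B(0,1)\subseteq K\subseteq B(0,R)$ are both $\Theta(N^{5/3})$. For $R\ge5$ and $m\ge3$, the maxima over polygons with at most $m$ sides are both*
$$\Theta\big(N^{3/2}\min\{m,N^{1/3}\}^{1/2}\big).$$

*Proof.* The upper bounds are Theorem 3. For the lower bounds we may assume that $N$ is large. When $R\ge5$, apply Corollary 5 with $\lfloor c_0N^{1/3}\rfloor$ sides for the first claim and $\min\{m,\lfloor c_0N^{1/3}\rfloor\}$ sides for the second.

For general $R=1+3\epsilon$, use the circle with centre $(\epsilon,0)$ and radius $1+2\epsilon$. Its inscribed regular polygons contain $B(0,1)$ once they have enough sides. Their skews are at least $\epsilon|\sin\phi|/R$, so the proof of Corollary 5 applies with constants depending on $R$. ∎

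We next consider shapes circumscribed about the unit circle, whose corners have no skew. For these, the classical argument for approximating a disc by polygons gives the right answer.

**Theorem 7 (Exact Order - Circumscribed Shapes).** *Let $E$ be a closed subset of the unit circle such that $K=\{x:\langle x,u\rangle\le1\text{ for all }u\in E\}$ is bounded. Let $\nu$ be the minimum number of closed arcs of length $N^{-1/2}$ that cover $E$. Then $G(K,N)$ and $S(K,N)$ are $\Theta(N\nu)$. If $E$ has $m$ points, then $S(K,N)\le mN+1$.*

*Proof.* Here $f(x)=\max_{u\in E}\langle x,u\rangle$, and $su\in C_s$ for $u\in E$. Let $E'$ consist of the first and last point of $E$ in each covering arc. Select the prototypes $su$ for $u\in E'$ and $0\le s\le N$. There are $N|E'|+1$ of them, and $|E'|\le\min\{2\nu,|E|\}$.

Let $x\in C_t$, and choose $u\in E$ with $\langle x,u\rangle=t$. This direction lies between two members of $E'$ that form an angle $\omega\le N^{-1/2}$. The chord joining them contains a point $cu$ with $c\ge\cos(\omega/2)$. Hence $M=\max_{u'\in E'}\langle x,u'\rangle$ satisfies $t-\frac18\le t\cos(\omega/2)\le M\le t$. The smallest squared distance from $x$ to a prototype with label $s$ is $|x|^2-M^2+(s-M)^2$. This is uniquely minimized at $s=t$, which proves the upper bounds.

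For the lower bound, take a maximal subset of $E$ with pairwise angles at least $8N^{-1/2}$. It has at least $\nu/16$ points. Let $u,u'$ be two of them, at angle $\omega\le\pi$, and let $t\in[N/2,N-1]$ be an integer. At the midpoint of $tu$ and $tu'$,
$$f\le t\cos(\omega/2)\le t-t\omega^2/\pi^2<t-2.$$
By Lemma 1, no cell contains both $tu$ and $tu'$. Each such class therefore needs at least $\nu/16$ prototypes. ∎

**Corollary 8 (Exact Order - Fixed Polygons).** *Let $K$ be a fixed convex polygon. If the lines containing its sides are all at the same distance from the origin, then $G$ and $S$ are $\Theta(N)$. Otherwise, they are $\Theta(N^{3/2})$.*

*Proof.* The first case is Theorem 7 after scaling. In the second case, two adjacent sides lie on lines at different distances from the origin. At their common corner, these distances are $|v|(1-\langle\tau_i,e\rangle^2)^{1/2}$ for $i=1,2$, so $\eta>0$. Theorems 3 and 4 now apply. ∎

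For example, concentric squares need at most $4N+1$ prototypes. Multiplying one feature by any fixed positive factor other than 1 turns axis-parallel squares into rectangles, and raises the requirement to $\Theta(N^{3/2})$.

The worst shape in Corollary 6 depends on $N$. We now show that the exponent $5/3$ is also reached by a single shape, as is every exponent between 1 and $5/3$.

**Theorem 9 (Exact Range - Fixed Shapes).** *For each $\alpha\in[1,5/3)$, there is a shape for which $G$ and $S$ are $\Theta(N^\alpha)$. There is also a shape with $G(K,N)=\Omega(N^{5/3}/\log^2N)$. Consequently, the possible values of $\lim_{N\to\infty}\log G(K,N)/\log N$ form exactly the interval $[1,5/3]$, and the same holds for $S$.*

*Proof.* Corollary 8 gives $\alpha=1$ and $\alpha=3/2$. For $\beta>0$, write $\delta=1/(1+\beta)$.

*Exponents in $(1,3/2)$.* In Theorem 7, let $E$ consist of the directions at angles $0$, $2\pi/3$, $4\pi/3$ and $i^{-\beta}$ for $i\ge1$. The first $\lceil N^{\delta/2}\rceil$ terms of the sequence are $\Omega(N^{-1/2})$ apart. The others lie in an arc of length $N^{-\beta\delta/2}=N^{\delta/2}N^{-1/2}$. Thus $\nu=\Theta(N^{\delta/2})$, and $\alpha=1+\delta/2$ takes every value in $(1,3/2)$.

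*Exponents in $(3/2,5/3)$.* Let $0<\beta<1$, so that $\frac12<\delta<1$, and set $\phi_i=\pi/2+i^{-\beta}$. Let $K$ be the convex hull of all the $v(\phi_i)$ together with $v(\pi/2)$, $v(7\pi/6)$ and $v(11\pi/6)$. The last three points form an equilateral triangle, so we can take $R=5$.

At the corner $v(\phi_i)$, both side lengths and $\sin\theta$ are $\Theta(i^{-1/\delta})$, while the skew tends to $2/\sqrt{17}$. Theorem 4 therefore applies for $i_0\le i\le cN^{\delta/3}$, where $i_0$ and $c>0$ are constants. Each cone is counted at most twice, so
$$G(K,N)=\Omega\Big(N^{3/2}\sum_{i_0\le i\le cN^{\delta/3}}i^{-1/(2\delta)}\Big)=\Omega\big(N^{(4+\delta)/3}\big).$$

For the upper bound, we refine (4). Given an integer $k\ge1$, draw the $k+3$ rays through $v(\phi_1),\dots,v(\phi_k)$ and the vertices of the triangle. The interior of a non-flat square either meets one of these rays or lies in the open sector $W$ between $v(\pi/2)$ and $v(\phi_k)$.

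This sector has angle $O(k^{-\beta})$. The outer normals of $K$ within it span an angle of at most $k^{-\beta}$. An arc of $\partial K^\circ$ subtending that angle at the origin has length $O(k^{-\beta})$, because $B(0,\frac15)\subseteq K^\circ\subseteq B(0,1)$. Hence the directions of $W$ have $\mu$-measure $O(k^{-\beta})$. Both estimates used for (4) thus gain a factor $k^{-\beta}$ inside $W$, and
$$n(\ell)=O\Big(\frac N\ell\big(k+k^{-\beta}X\big)\Big),\qquad X=\min\{\ell^{1/2},N/\ell\}\ge\tfrac1{10}.$$
Taking $k=\lceil X^\delta\rceil$ gives $n(\ell)=O(NX^\delta/\ell)$. The terms in (3) are then
$$O\big(N\min\{\ell^{(1+\delta)/2},\ N^\delta\ell^{1/2-\delta}\}\big).$$
Since $\delta>\frac12$, these bounds decay geometrically on both sides of $\ell=N^{2/3}$. Therefore $S(K,N)=O(N^{(4+\delta)/3})$, and $\alpha=(4+\delta)/3$ takes every value in $(3/2,5/3)$.

*The exponent $5/3$.* Use the same construction with $\phi_i=\pi/2+1/\log(i+2)$. For large $i$, the side lengths and $\sin\theta$ are now $\Theta(1/(i\log^2i))$, and the skew has the same limit. Theorem 4 applies for $i_0\le i\le I:=cN^{1/3}/\log^2N$. This gives
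$$G(K,N)=\Omega\big(N^{3/2}\sqrt I/\log I\big)=\Omega\big(N^{5/3}/\log^2N\big).$$

Finally, $N+1\le G\le S=O(N^{5/3})$ for every shape, so no other exponent occurs. ∎

## 3 Computational Results

The proof of Theorem 3 is constructive, and we summarize it as Algorithm 1. The guarantees in this section follow from the proofs above; we report no numerical experiments.

> **Algorithm 1: Selecting prototypes along merging tracks**
>
> **Input:** a shape $K$ with $B(0,1)\subseteq K\subseteq B(0,R)$, and the number of curves $N$.
>
> 1. Set $A\leftarrow(100R)^2$ and cover $NK$ by the four initial squares of Theorem 3.
> 2. While some square has side greater than 1 and is not flat, split it into quarters.
> 3. In each square, select a maximal $\frac12$-separated subset of the points of each class within $A/2$ of the boundary.
> 4. In each square of side greater than $A$, build the tracks $\Gamma$ of Lemma 2 and select their intersections with the classes.
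> 5. Return the selected points with their class labels.

For a polygon, testing flatness only requires comparing the gradients of the cones that meet the square, and step 4 only requires intersecting line segments.

The output always separates the classes and has size $O(N^{5/3})$. It is within a constant factor of optimal for each fixed polygon in the second case of Corollary 8, for the polygons of Corollary 5, and for the shapes with $3/2<\alpha<5/3$ in Theorem 9. This holds even in comparison with freely generated prototypes. For circumscribed shapes, the simpler layout of Theorem 7 is within a constant factor of optimal. Table 1 collects the main examples.

| Shape | Minimum number of prototypes |
|---|---|
| Square centred at the origin | $\Theta(N)$ |
| Circle centred at the origin | $\Theta(N^{3/2})$ |
| Non-square rectangle, or off-centre square | $\Theta(N^{3/2})$ |
| Off-centre regular polygon $K_m$, $3\le m\le c_0N^{1/3}$ | $\Theta(m^{1/2}N^{3/2})$ |
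| Worst shape for a given $R>1$ | $\Theta(N^{5/3})$ |

**Table 1.** Orders of growth for $N$ concentric copies, under either selection or generation.

## 4 Conclusion

Concentric circles are not the most pathological concentric convex geometry for 1NN. Their exponent $3/2$ lies inside the full range $[1,5/3]$, and polygons arbitrarily close to a circle can be polynomially harder. The number of convex regions needed to separate the classes does not predict this. The worst polygons can be separated by $O(N^{4/3})$ convex regions, yet they need $\Theta(N^{5/3})$ prototypes.

Our constants are large and have not been optimized, so the results describe asymptotic growth for classes that are complete curves. Natural next steps are to find a formula for the order of growth of an arbitrary fixed shape, and to determine the worst exponent for concentric convex surfaces in higher dimensions.

## References

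Bishop, C. J. (2016). Nonobtuse triangulations of PSLGs. *Discrete & Computational Geometry*, 56:43–92. arXiv:2007.10041.

Davydov, O., Kozynenko, O., and Skorokhodov, D. (2019). Optimal approximation order of piecewise constants on convex partitions. arXiv:1904.09005.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236.

Hart, P. E. (1968). The condensed nearest neighbor rule. *IEEE Transactions on Information Theory*, 14:515–516.

Heath, D. and Kasif, S. (1993). The complexity of finding minimal Voronoi covers with applications to machine learning. *Computational Geometry*, 3:289–305.

Salzberg, S., Delcher, A. L., Heath, D., and Kasif, S. (1995). Best-case results for nearest-neighbor learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 17:599–608.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press.

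Sucholutsky, I. and Schonlau, M. (2020a). 'Less than one'-shot learning: Learning N classes from M<N samples. arXiv:2009.08449.

Sucholutsky, I. and Schonlau, M. (2020b). Optimal 1-NN prototypes for pathological geometries. arXiv:2011.00228.
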